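# Free Data Can Hurt Thompson Sampling: A Cube-Root Law for Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret bounds for Thompson Sampling (TS) improve as its prior becomes more informative. We ask whether the regret itself improves, in stochastic linear bandits with a correctly specified Gaussian prior. It need not. With three actions in the plane, one free observation can raise the Bayesian regret over $T$ steps from polylogarithmic to $T^{1/12}$. In polylogarithmic dimension, free observations can raise it from polylogarithmic to $\tilde\Omega(T^{1/3})$. We prove that this is the worst case. For finite action sets, if TS has regret $\mathrm R$, then after any free observations it has regret at most $(T\,\mathrm R)^{1/3}$, up to a polynomial in the dimension, the number of actions and $\ln T$. The bound is attained at every growth rate of $\mathrm R$. The same method shows that the worst-case ratio between the regret of TS and that of the Bayes-optimal policy is $\tilde\Theta(T^{2/5})$.

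## 1 INTRODUCTION

A bandit learner seldom starts from nothing. It may have logged data, related tasks, or a few steps of random exploration. A Bayesian algorithm such as TS (Thompson, 1933) absorbs this knowledge by conditioning its prior. For the Bayes-optimal policy, conditioning cannot increase the expected regret, since the policy may ignore what it is told (Blackwell, 1953). TS does not have that option.

Peleg, Pearl and Meir (2022) touch on this issue in their work on metalearning linear bandits. Their benchmark, $\mathrm{TS}_\tau$, plays $\tau$ uniformly random actions and then runs TS from the resulting posterior. In a proof sketch they caution that a better bound for a more informative prior does not imply better performance. This suggests a question: *by how much can correct information, correctly processed, increase the Bayesian regret of TS?* In particular, can $\mathrm{TS}_\tau$ lose much more to TS than the cost of its $\tau$ random steps?

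We answer both questions. The upper bound is the harder part, because the two learners being compared may take different actions throughout the run, and both may have regret far below the worst-case rate $\sqrt T$.

Our contributions are as follows:

- We construct instances with identity prior covariance and a fixed action set in which free observations increase the Bayesian regret of TS polynomially (Theorem 1). A single uniformly random step can have this effect (Corollary 1).
- We prove that regret $\mathrm R$ can grow to at most $\tilde O((T\,\mathrm R)^{1/3})$, which matches the construction (Theorem 2).
- We show that TS has regret $\tilde O(T^{2/5}(1+\mathrm R_{\rm opt})^{3/5})$, where $\mathrm R_{\rm opt}$ is the Bayes-optimal regret. This is also tight (Theorem 3).
- Technically, we write the regret as an integral of posterior variances over the parameters at which two actions tie. This lets us compare two adaptive learners without aligning their histories or posteriors.

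## 2 PRELIMINARIES AND SETTING

Matrices are bold, $\|A\|_{\mathbf\Sigma}^2=A^\top\mathbf\Sigma A$, and $E_0,E_1,\dots$ are the standard basis vectors. The standard normal density and upper tail are $\varphi$ and $\bar\Phi$. The notation $\lesssim$ hides constants that depend only on the bound $\kappa$ below. The notations $\tilde O,\tilde\Omega,\tilde\Theta$ also hide powers of $\ln T$. When summarizing rates, we take the dimension and the number of actions to be polylogarithmic in $T$.

### 2.1 Setting and Assumptions

A vector $\theta\in\mathbb R^d$ is drawn from a known prior $\mathcal N(\mu_*,\mathbf\Sigma_*)$ with $\mathbf\Sigma_*\succ0$. At step $t\le T$ the learner chooses $A_t\in\mathcal A_t$ and observes $A_t^\top\theta+\xi_t$, where the $\xi_t$ are independent $\mathcal N(0,1)$ variables.

**Assumption 1.** The sets $\mathcal A_t$ are fixed in advance and contain at most $K$ actions each.

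**Assumption 2.** Every action satisfies $\|A\|_{\mathbf\Sigma_*}\le\kappa$ for a constant $\kappa$.

We assume nothing about the size of $\mu_*$ or the condition number of $\mathbf\Sigma_*$. Throughout,
$$L\triangleq\ln(eKT),\qquad \beta\triangleq4\sqrt L .$$

### 2.2 Informed Thompson Sampling and Regret Definition

Let $\mathcal N(\mu_t,\mathbf\Sigma_t)$ be the posterior before step $t$, so that $\mathbf\Sigma_{t+1}^{-1}=\mathbf\Sigma_t^{-1}+A_tA_t^\top$. TS draws $\tilde\theta_t$ from this posterior and plays the action maximizing $A^\top\tilde\theta_t$.

Let $A_t^*$ maximize $A^\top\theta$ over $\mathcal A_t$. The gap of an action is $\Delta_t[A]\triangleq(A_t^*-A)^\top\theta$, and $\Delta_t\triangleq\Delta_t[A_t]$. The Bayesian regret of a policy is $\sum_t\mathbb E\Delta_t$.

*Free data* $\mathcal D$ consist of finitely many observations $B_j^\top\theta+\xi_j$ from the same model, received before the first step at no cost. The vectors $B_j\in\mathbb R^d$ are arbitrary. Each may depend on earlier observations and on independent randomness. *Informed TS* starts from the exact posterior $\mathcal N(\mu_1,\mathbf\Sigma_1)$ given $\mathcal D$.

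We compare three Bayesian regrets:

- $\mathrm R$, that of TS without the data;
- $\mathrm R_{\mathcal D}$, that of informed TS, averaged over the data as well;
- $\mathrm R_{\rm opt}$, the infimum over all policies that know the prior and do not have the data.

## 3 HARMFUL DATA

For $d\ge2$ define
$$\gamma_d\triangleq\Big(2+\frac{(\sqrt{d+1}+\sqrt2)^2}{d-1}\Big)^{-1}.$$
Then $\gamma_2=1/(7+2\sqrt6)>1/12$, and $\gamma_d$ increases to $1/3$.

**Theorem 1.** *For all sufficiently large $T$ there are instances with $\mathbf\Sigma_*=\mathbf I$, $\|\mu_*\|_\infty\le\sqrt{2\ln T}$ and a fixed set of $d+1$ actions, with the following properties. All actions and all vectors $B_j$ have norm at most $\sqrt2$.*

*(i) For each fixed $d\ge2$, with $d-1$ free observations,*
$$\mathrm R\in\tilde O(1),\qquad \mathrm R_{\mathcal D}\in\tilde\Omega(T^{\gamma_d}).$$

*(ii) For each fixed $\alpha\in[0,1/2)$, with $d=\lceil\ln^2T\rceil+1$ and $O_\alpha(d)$ free observations,*
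$$\mathrm R\in\tilde O(T^\alpha),\qquad \mathrm R_{\mathcal D}\in\tilde\Omega\big(T^{(1+\alpha)/3}\big).$$

The loss does not come from a rare event. The proof shows that informed TS suffers it with probability at least $3/8$.

The harmful observation can also be produced by the learner's own exploration.

**Corollary 1.** *For all sufficiently large $T$ there is an instance with $d=3$, $\mathbf\Sigma_*=\mathbf I$ and four fixed actions of norm at most $\sqrt5$, in which TS has Bayesian regret $\tilde O(1)$ and $\mathrm{TS}_\tau$ with $\tau=1$ has Bayesian regret at least $T^{1/12}$.*

These instances do not satisfy the action-distribution assumption of Peleg et al. (2022), so they do not contradict that paper. They show that $\mathrm{TS}_\tau$ and TS are not interchangeable benchmarks in general.

**Proof sketch.** Let $k=d-1$. The coordinates of $\theta$ are independent, and
$$\theta_0\sim\mathcal N(-z,1),\qquad\theta_i\sim\mathcal N(-y,1)\quad(1\le i\le k),$$
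$$\mathcal A=\{0,\ W,\ G_1,\dots,G_k\},\qquad W=\varepsilon E_0,\quad G_i=E_0+E_i,\quad \varepsilon=\big(T\bar\Phi(z)\big)^{-1/2}.\tag{1}$$
Here $z$ and $y$ are of order $\sqrt{\ln T}$, so the zero action is very likely optimal. The weak action $W$ reveals almost nothing about $\theta_0$. One play of $G_i$ reveals a constant amount.

The uninformed learner is uncertain about both terms of $\theta_0+\theta_i$. It therefore tries each $G_i$ before it has lost much on $W$. These plays also tell it about $\theta_0$, and it largely stops playing $W$.

The free data measure $\theta_1,\dots,\theta_k$. They convince the informed learner, correctly, that no $G_i$ is worth playing. It is left to test $\theta_0$ through $W$, which it plays about $\varepsilon^{-2}$ times at a total cost of about $\varepsilon^{-1}$. The full proof is in Appendix B.

## 4 INFORMED REGRET BOUND

**Theorem 2.** *Under Assumptions 1 and 2, for any free data,*
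$$\mathrm R_{\mathcal D}\lesssim K^{5/3}d^{2/3}L^3\,(T\,\mathrm R)^{1/3}.$$

By Theorem 1(ii), the dependence on $T$ and $\mathrm R$ is optimal up to logarithmic factors at every rate $\mathrm R=T^\alpha$ with $0\le\alpha<1/2$. In particular, the worst-case value of $\mathrm R_{\mathcal D}/(1+\mathrm R)$ is $\tilde\Theta(T^{1/3})$. If TS beats $\sqrt T$ by a power of $T$, it still does so after any free data.

**Proof sketch.** Run the two learners independently on the same $\theta$. Gaussian integration by parts gives one positive measure $\mathcal M$, carried by the ties between two optimal actions, such that
$$\mathrm R_{\mathcal D}=\mathcal M[w],\qquad\mathrm R=\mathcal M[u].$$
Here $w$ and $u$ are the informed and uninformed posterior variances of the difference between the tied actions.

The uninformed learner gains an advantage only by playing actions about which the informed learner is uncertain. Such an action either has a large gap, or is one that the informed learner is likely to explore itself. This gives $w\le Zu$ for a random factor $Z$ with polylogarithmic mean.

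Ties have probability zero, so the mean of $Z$ is not enough. The main step is to control $Z$ *on the tie hyperplanes*, which we do using convexity in $\theta$. Hölder's inequality then gives
$$\mathcal M[w]^3\le\underbrace{\mathcal M[u]}_{\mathrm R}\cdot\underbrace{\mathcal M[Z\sqrt w]}_{\tilde O(T)}\cdot\underbrace{\mathcal M[w^{3/2}]}_{\tilde O(1)}.$$
The full proof is in Appendix C.

## 5 REGRET RELATIVE TO THE BAYES-OPTIMAL POLICY

One might try to obtain Theorem 2 by showing that TS is always nearly optimal, since the optimal regret is monotone in information. The next result shows that the best bound of this kind has a larger exponent.

**Theorem 3.** *Under Assumptions 1 and 2,*
$$\mathrm R\lesssim K^{7/3}d^{2/3}L^4\;T^{2/5}(1+\mathrm R_{\rm opt})^{3/5}.$$
*Conversely, for each $\alpha\in[0,1/6)$ and all sufficiently large $T$, there is an instance with $d=2$, three fixed actions and $\kappa=\sqrt2$ in which*
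$$\mathrm R_{\rm opt}\in\tilde O(T^\alpha),\qquad \mathrm R\in\tilde\Omega\big(T^{(2+3\alpha)/5}\big).$$

Thus the worst-case value of $\mathrm R/(1+\mathrm R_{\rm opt})$ is $\tilde\Theta(T^{2/5})$. The exponent exceeds $1/3$ because a general policy can choose to buy expensive information only when $\theta$ is close to a tie. The proof is in Appendix D.

## 6 RELATED WORK

Bayesian regret bounds for TS improve with the entropy or covariance of the prior (Russo and Van Roy, 2016; Zhu et al., 2026), and with offline demonstrations (Hao et al., 2023). They scale as $\sqrt T$ and do not compare the actual regrets of two learners. Bastani et al. (2022), Peleg et al. (2022) and Simchowitz et al. (2021) do compare actual regrets, but one of their two learners has a wrong prior. Both of our learners are correctly specified.

The closest result on harmful data that we know is by Raghavan et al. (2018). In their example, data from a majority population raise the regret of LinUCB on a minority from $O(1)$ to $\Omega(\sqrt T)$. This happens at one value of $\theta$, and the effect is reversed at the other value in the example. Zhang et al. (2019) show that *biased* warm-start data can hurt. In Theorem 1 the data are unbiased, and the harm remains after averaging over the prior that the algorithm uses.

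It is known that TS neglects informative actions that it believes to be suboptimal (Russo and Van Roy, 2014; Lattimore and Szepesvári, 2017). Our informed learner fails for this reason. The new feature of the construction is that TS avoids the failure until it is given more information. On the positive side, Sellke and Valiant (2026) prove that for independent arms TS makes at most twice the optimal expected number of mistakes. We are not aware of an earlier determination of either exponent in Table 1.

**Table 1: Comparisons between learners on a common instance**

| | SETTING | COMPARISON | RESULT |
|---|---|---|---|
| Raghavan et al. (2018) | LinUCB, fixed $\theta$ | more data against less | ratio $\Omega(\sqrt T)$, direction depends on $\theta$ |
| Lattimore and Szepesvári (2017) | optimism and TS, fixed $\theta$ | against the asymptotic optimum | arbitrarily large constant |
| Sellke and Valiant (2026) | TS, independent arms, mistakes | against Bayes-optimal | ratio at most 2 |
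| Theorems 1 and 2 | TS, Gaussian linear, Bayesian regret | more data against less | ratio $\tilde\Theta(T^{1/3})$ |
| Theorem 3 | TS, Gaussian linear, Bayesian regret | against Bayes-optimal | ratio $\tilde\Theta(T^{2/5})$ |

Several of our tools have precedents. Gaussian integration by parts for a maximum of linear functions is standard, for example in the analysis of perturbed-leader algorithms (Abernethy et al., 2014). The comparison between an action's uncertainty and its gap is related to the saturated actions of Agrawal and Goyal (2013). We also use the elliptical potential argument (Abbasi-Yadkori et al., 2011). Unlike the prior alignment of Bastani et al. and Peleg et al., our comparison needs no forced exploration and no closeness between the two starting distributions.

## 7 CONCLUSIONS

Correct information can make TS polynomially worse, and a cube-root law describes the largest possible damage. Three limitations remain. The upper bounds are polynomial in the number of actions, and we do not know whether the exponent $1/3$ holds for infinite action sets. In fixed dimension the worst exponent lies between $\gamma_d$ and $1/3$, and we have not determined it. Finally, the hard instances depend on $T$, and we make no claim about the size of the effect at moderate horizons.

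## A NOTATION AND ONE-STEP ESTIMATES

Let $\mathcal F_t$ be the history before step $t$, including any free data. We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on it. Given $\mathcal F_t$, the action $A_t$ is independent of $\theta$. Put $s_t\triangleq\|A_t\|_{\mathbf\Sigma_t}$.

We use repeatedly that $e^{-\beta^2/8}\le(KT)^{-2}$ and that $AA^\top\preceq\|A\|_{\mathbf\Sigma}^2\,\mathbf\Sigma^{-1}$. The latter gives, for $t\le T+1$,
$$(1+\kappa^2T)^{-1}\mathbf\Sigma_1\preceq\mathbf\Sigma_t\preceq\mathbf\Sigma_1\preceq\mathbf\Sigma_*.\tag{2}$$

**Lemma 1** (One-step estimates). *For TS, with or without free data,*
$$\sum_t s_t^2\lesssim dL\quad\text{on every path},\tag{3}$$
$$\mathbb E_t\Delta_t^2\lesssim L\,\mathbb E_ts_t^2+T^{-2},\qquad\mathbb E_t\Delta_t^4\lesssim K,\tag{4}$$
$$\mathbb E\Delta_t\le2\beta\,\mathbb E\big[s_t\mathbb 1\{0<\Delta_t\le2\beta s_t\}\big]+O(T^{-2}).\tag{5}$$

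*Proof.* By (2),
$$\sum_t\ln(1+s_t^2)=\ln\frac{\det\mathbf\Sigma_1}{\det\mathbf\Sigma_{T+1}}\le d\ln(1+\kappa^2T).$$
Since $s_t\le\kappa$, (3) follows.

Let $\Gamma=(A_t^*-A_t)^\top(\theta-\tilde\theta_t)$ and $s_t^*=\|A_t^*\|_{\mathbf\Sigma_t}$. Then
$$\Delta_t\le\Gamma\le2\max_{A\in\mathcal A_t}|A^\top(\theta-\tilde\theta_t)|,$$
so $\mathbb E_t\Gamma^4\lesssim K$.

Outside an event of conditional probability at most $2Ke^{-\beta^2/4}$, all $A\in\mathcal A_t$ satisfy $|A^\top(\theta-\tilde\theta_t)|\le\beta\|A\|_{\mathbf\Sigma_t}$, and hence $\Gamma\le\beta(s_t+s_t^*)$. By Cauchy–Schwarz, the exceptional event contributes $O(T^{-2})$ to both $\mathbb E_t\Gamma$ and $\mathbb E_t\Gamma^2$.

Given $\mathcal F_t$, the vectors $\theta$ and $\tilde\theta_t$ are exchangeable. So $s_t$ and $s_t^*$ have the same conditional law, which proves (4). Exchangeability also gives
$$\mathbb E\Delta_t=\tfrac12\mathbb E\Gamma\le\mathbb E[\Gamma\mathbb 1\{s_t\ge s_t^*\}].$$
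The optimal action is almost surely unique, so $\Gamma>0$ implies $\Delta_t>0$. This proves (5). ∎

## B HARMFUL DATA PROOF

The action set in this appendix is fixed, so we write $\Delta[A]$ for the gap. Define
$$\rho\triangleq\big(\sqrt{1+2/k}+\sqrt{2/k}\big)^{-2}=\big(\sqrt{1+2/k}-\sqrt{2/k}\big)^{2}.$$
With $k=d-1$ we have $\gamma_d=\rho/(1+2\rho)$.

### B.1 Regret Without the Data

**Lemma 2.** *In instance (1), if $\varepsilon\le1$, then*
$$\mathrm R\lesssim k^{3/2}L^2\Big(1+\frac{\varepsilon}{\bar\Phi(y)}+\frac{\bar\Phi(\sqrt\rho\,z)}{\varepsilon}\Big).$$

*Proof.* We sum the right-hand side of (5) according to the action played. The zero action contributes nothing.

If $A\neq0$ is played after $j$ earlier plays of $A$, then $s_t^2\le\bar s_j^2\triangleq(\|A\|^{-2}+j)^{-1}$. Suppose an event $\mathcal E$ satisfies $\mathbb P(\mathcal E,\ 0<\Delta[A]\le\delta)\le h\delta$ for all $\delta>0$. Then the plays of $A$ on $\mathcal E$ contribute at most
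$$2\beta\sum_{j<T}\bar s_j\,\mathbb P(\mathcal E,\ 0<\Delta[A]\le2\beta\bar s_j)\le4\beta^2h\sum_{j<T}\bar s_j^2\lesssim hL^2.\tag{6}$$

The coordinate $\theta_i$ enters only the action $G_i$. Conditioning on the other coordinates shows that (6) applies to $G_i$ with $h=1$ and $\mathcal E$ the whole space. These actions contribute $O(kL^2)$ in total.

It remains to treat $W$, for which $s_t\le\varepsilon$. Draw in advance the noise $\xi^{(i)}$ of the first play of each $G_i$, and set
$$\bar x=\frac1k\sum_{i=1}^k\big(\theta_0+\theta_i+y+\xi^{(i)}\big),\qquad g=z\sqrt{2\rho/k}.$$
Then $\bar x-\theta_0\sim\mathcal N(0,2/k)$ is independent of $\theta_0$. The definition of $\rho$ gives $z-g=z\sqrt{\rho(1+2/k)}$. Therefore
$$\mathbb P(\theta_0\ge0,\ \bar x\le-g)\le\bar\Phi(z)\bar\Phi(\sqrt\rho\,z),\qquad\mathbb P(\bar x>-g)=\bar\Phi(\sqrt\rho\,z).\tag{7}$$
Each play of $W$ falls under at least one of three cases.

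*Case 1: some $G_i$ has not been played.* The $i$-th coordinate of $\tilde\theta_t$ is then $\mathcal N(-y,1)$ and independent of the others. Suppose that this coordinate is positive and that, under $\tilde\theta_t$, $W$ is the best action other than $G_i$. Then coordinate $0$ of $\tilde\theta_t$ is nonnegative, so $G_i$ beats $W$. Hence
$$\mathbb P_t(A_t=G_i)\ge\bar\Phi(y)\,\mathbb P_t(A_t=W).$$
Each $G_i$ has at most one first play. So the expected number of plays of $W$ in this case is at most $k/\bar\Phi(y)$, and they contribute at most $2\beta\varepsilon k/\bar\Phi(y)$.

*Case 2: every $G_i$ has been played and $\bar x\le-g$.* This event belongs to $\mathcal F_t$, and $\mathbb P_t(A_t=W)\le\mathbb P_t(\theta_0\ge0)$. By (7), the contribution is at most
$$2\beta\varepsilon T\,\bar\Phi(z)\bar\Phi(\sqrt\rho\,z)=2\beta\,\bar\Phi(\sqrt\rho\,z)/\varepsilon.$$

*Case 3: $\bar x>-g$.* Given $\bar x$, the vector $\theta$ is Gaussian with covariance at least
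$$\Big(\mathbf I+\sum_iG_iG_i^\top\Big)^{-1}\succeq\frac{\mathbf I}{k+2}.$$
Each of the $k+1$ actions $A\ne W$ has $\|A-W\|\ge\varepsilon$. So $(A-W)^\top\theta$ has conditional density at most $\sqrt{k+2}/\varepsilon$. By a union bound and (7), inequality (6) applies with
$$h=(k+1)\sqrt{k+2}\;\bar\Phi(\sqrt\rho\,z)/\varepsilon.$$

Adding the contributions proves the lemma. ∎

### B.2 Regret With the Data

**Lemma 3.** *There is an absolute constant $z_0\ge4$ with the following property. Take the actions in (1), with $z\ge z_0$, $\varepsilon z\le1$ and $T\ge2$. Suppose TS starts from a correct prior with independent coordinates $\theta_0\sim\mathcal N(-z,1)$ and $\theta_i\sim\mathcal N(m_i,v)$, where*
$$z-1-\max_im_i\ge\sqrt{2(1+v)\ln(16kT)}.\tag{8}$$
*Then $\sum_{t<T}\Delta_t\ge1/(4\varepsilon z)$ with probability at least $3/4$.*

*Proof.* Let $M=\lfloor(\varepsilon z)^{-2}\rfloor$. Draw in advance the rewards of the first $M$ plays of $W$. Let $\nu_j$ be the conditional mean of $\theta_0$ given the first $j$ of them. This is a martingale with $\nu_0=-z$ and $\operatorname{Var}(\nu_M)\le M\varepsilon^2\le z^{-2}$. By Kolmogorov's inequality,
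$$\mathbb P\Big(\max_{j\le M}|\nu_j+z|>4/z\Big)\le1/16.$$

Call a step *regular* if, before it, no $G_i$ was played, $W$ was played $j<M$ times, and $|\nu_j+z|\le4/z$.

At a regular step, $G_i^\top\tilde\theta_t$ has mean at most $-z+1+m_i$ and variance at most $1+v$. By (8), it is nonnegative with probability at most $1/(16kT)$. So the probability that some $G_i$ is played at some regular step is at most $1/16$.

At a regular step we also have
$$\mathbb P_t(A_t\neq0)\underset{(a)}{\ge}\bar\Phi\big((z+4/z)\sqrt{1+z^{-2}}\big)\ge\bar\Phi(z+5/z)\underset{(b)}{\ge}e^{-8}\bar\Phi(z),$$
where $(a)$ uses that coordinate $0$ of $\tilde\theta_t$ is $\mathcal N(\nu_j,(1+j\varepsilon^2)^{-1})$, and $(b)$ uses (20).

At most $M$ regular steps have $A_t\ne0$. The expected number of regular steps is therefore at most $e^8M/\bar\Phi(z)\le e^8T/z^2$. For large $z_0$, the probability that all steps $t<T$ are regular is at most $1/16$. Also $\mathbb P(\theta_0>-z/2)\le1/16$.

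Outside these four events, $W$ has been played $M$ times before the first irregular step, and each play costs at least $\varepsilon z/2$. The total is at least $M\varepsilon z/2\ge1/(4\varepsilon z)$. ∎

### B.3 Proof of Theorem 1

Let $k\le\lceil\ln^2T\rceil$. For a constant $0<\lambda\le1/(1+2\rho)$, set
$$z=\sqrt{2\lambda\ln T},\qquad y=\sqrt{2(1-\lambda-\rho\lambda)\ln T}.$$
By (20), $\varepsilon\in\tilde\Theta(T^{-(1-\lambda)/2})$. Lemma 2 gives
$$\mathrm R\in\tilde O\big(T^{(1-\lambda)/2-\rho\lambda}\big).\tag{9}$$

Let $\mathcal D$ contain $n$ observations along each vector $\sqrt2E_i$, $1\le i\le k$. The posterior has the form in Lemma 3, with $v=1/(1+2n)$ and $m_i\sim\mathcal N(-y,1-v)$. With probability at least $1/2$ we have $\max_im_i\le-y+\sqrt{2\ln(2k)}$.

Since $\ln k=o(\ln T)$, condition (8) then holds for large $T$, provided that
$$\sqrt\lambda+\sqrt{1-\lambda-\rho\lambda}>\sqrt{1+v}\tag{10}$$
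with a margin independent of $T$. In that case Lemma 3 gives
$$\mathrm R_{\mathcal D}\in\tilde\Omega\big(T^{(1-\lambda)/2}\big).\tag{11}$$

For (i), take $n=1$ and $\lambda=1/(1+2\rho)$. The exponents in (9) and (11) are $0$ and $\gamma_d$. Condition (10) reads
$$\frac{1+\sqrt\rho}{\sqrt{1+2\rho}}>\sqrt{4/3},\qquad\text{that is,}\qquad(5\sqrt\rho-1)(1-\sqrt\rho)>0.$$
It holds because $1/5<\sqrt3-\sqrt2\le\sqrt\rho<1$.

For (ii), take $k=\lceil\ln^2T\rceil$ and $\lambda=(1-2\alpha)/3$. Then $1-\rho\le2\sqrt{2/k}\le3/\ln T$. So (9) is $\tilde O(T^\alpha)$ and (11) is $\tilde\Omega(T^{(1+\alpha)/3})$. The left side of (10) is at least $\sqrt\lambda+\sqrt{1-2\lambda}$, which exceeds $1$ for $0<\lambda<4/9$. Hence (10) holds for a constant $n$ depending only on $\alpha$. ∎

### B.4 Proof of Corollary 1

Start from the instance of Theorem 1(i) with $d=2$. Add an independent coordinate $\theta_2\sim\mathcal N(-10\sqrt{\ln T},1)$ and the action $H=2E_1+E_2$.

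We have $\mathbb P(H^\top\theta\ge0)\le T^{-10}$. Every posterior sample has the prior as its marginal law, so the same bound holds for each $H^\top\tilde\theta_t$. Outside an event of probability at most $2T^{-9}$, the action $H$ is therefore neither optimal nor selected by a Thompson step.

The realized regret is at most $2\sqrt5\,T\|\theta\|$. By Cauchy–Schwarz, removing $H$ from the Thompson steps and from the definition of $A_t^*$ changes either Bayesian regret by $o(1)$. In particular, TS still has regret $\tilde O(1)$.

With probability $1/4$, $\mathrm{TS}_1$ first plays $H$. It observes $2\theta_1$ plus independent Gaussian noise of known mean and variance $2$. For $(\theta_0,\theta_1)$, this is equivalent to one observation along $\sqrt2E_1$, which is the data used in Theorem 1(i). Lemma 3 uses only $T-1$ steps. So the regret is $\tilde\Omega(T^{\gamma_2})$, which exceeds $T^{1/12}$ for large $T$. ∎

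## C INFORMED REGRET PROOF

We consider two runs that are independent given $\theta$. The first is TS, possibly with free data. The second has no free data, and its quantities carry primes.

### C.1 Regret as an Integral Over Ties

Let $p$ be the prior density, and let $\mathbb E^\vartheta$ denote expectation over both runs when $\theta=\vartheta$. For $U\ne0$ and a nonnegative function $g$ of $\theta$ and the two histories, define
$$\langle g\rangle_U\triangleq\frac1{\|U\|}\int_{U^\top\vartheta=0}p(\vartheta)\,\mathbb E^\vartheta[g]\,d\vartheta,$$
where $d\vartheta$ is surface measure.

Suppose $g$ depends only on $\theta$, $\mathcal F_t$ and $A_t$. Let $\langle g\rangle_{U,t}$ be the same surface integral, with $(\mathcal F_t,A_t)$ held fixed and the posterior density in place of $p$. The likelihood of a history is a product of Gaussian densities and of factors that do not involve $\vartheta$. Bayes' formula therefore holds for every $\vartheta$, and Tonelli's theorem gives
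$$\langle g\rangle_U=\mathbb E\,\langle g\rangle_{U,t}.\tag{12}$$
The same identity holds for the primed run.

For distinct vertices $A,B$ of the convex hull of $\mathcal A_t$, let $\mathcal T_{AB}$ be the set of parameters at which both are optimal. Summing over unordered pairs of vertices, define
$$\mathcal M[g]\triangleq\sum_{t=1}^T\sum_{\{A,B\}}\big\langle g\,\mathbb 1\{\theta\in\mathcal T_{AB}\}\big\rangle_{A-B},$$
where $g$ may depend on $t$ and on the pair. The sum has at most $K^2T$ terms. It is integration against a positive measure, so Hölder's inequality applies. Inside $\mathcal M$ we write
$$w=\|A-B\|^2_{\mathbf\Sigma_t},\qquad u=\|A-B\|^2_{\mathbf\Sigma'_t}.$$

**Lemma 4** (Tie formula). *The first run has regret $\mathcal M[w]$. If the second run is TS, it has regret $\mathcal M[u]$.*

*Proof.* Given $\mathcal F_t$, the action $A_t$ is independent of $\theta$ and has the law of $A_t^*$. Hence $\mathbb E_t\Delta_t=\mathbb E_t[A_t^{*\top}(\theta-\mu_t)]$.

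Let $p_t$ be the posterior density, and let $\mathcal C_A$ be the cone on which the vertex $A$ is optimal. The boundary of $\mathcal C_A$ is the union of the sets $\mathcal T_{AB}$. Their overlaps have surface measure zero, because no three vertices are collinear. The outward normal on $\mathcal T_{AB}$ is $(B-A)/\|B-A\|$.

Since $A^\top(\vartheta-\mu_t)p_t(\vartheta)=-\operatorname{div}(p_t\,\mathbf\Sigma_tA)$, the divergence theorem gives
$$\int_{\mathcal C_A}A^\top(\vartheta-\mu_t)\,p_t=\sum_{B\ne A}\frac{A^\top\mathbf\Sigma_t(A-B)}{\|A-B\|}\int_{\mathcal T_{AB}}p_t.$$
Sum over $A$. The two numerators belonging to a pair add up to $\|A-B\|_{\mathbf\Sigma_t}^2$. Now apply (12) and sum over $t$. ∎

### C.2 Convex Functions on a Hyperplane

**Lemma 5** (Restriction to a hyperplane). *Consider either run, under any policy. Condition on $(\mathcal F_t,A_t)$, and let $\bar{\mathbb E}$ denote the conditional expectation. Put $\sigma=\|U\|_{\mathbf\Sigma_t}$ and $\zeta=U^\top\mu_t/\sigma$. For every nonnegative function $g$ that is convex in $\theta$,*
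$$\sigma\langle g\rangle_{U,t}\lesssim\begin{cases}\beta\,\bar{\mathbb E}g,&|\zeta|\le\beta,\\ e^{-\beta^2/8}\,(\bar{\mathbb E}g^2)^{1/2},&|\zeta|>\beta.\end{cases}\tag{13}$$
*Moreover, for $U=A-B$ and $q\in\{1,2\}$,*
$$\sigma^{q+1}\big\langle\mathbb 1\{\theta\in\mathcal T_{AB}\}\big\rangle_{U,t}\lesssim\beta^{q+1}\,\bar{\mathbb E}\Delta_t^q+e^{-\beta^2/2}.\tag{14}$$

*Proof.* Write $\theta=\vartheta+\eta V$, with $\eta=U^\top\theta/\sigma$ and $V=\mathbf\Sigma_tU/\sigma$. Then $\eta\sim\mathcal N(\zeta,1)$ is independent of $\vartheta$, and $U^\top\vartheta=0$. Thus
$$\sigma\langle g\rangle_{U,t}=\varphi(\zeta)\,\bar{\mathbb E}g(\vartheta).$$

Let $b=\max\{\beta,|\zeta|\}$. On $[-1/b,1/b]$ the density of $\eta$ is at least $e^{-3/2}\varphi(\zeta)$. Hence
$$\bar{\mathbb E}g(\theta)\ge e^{-3/2}\varphi(\zeta)\;\bar{\mathbb E}\int_0^{1/b}\big[g(\vartheta+rV)+g(\vartheta-rV)\big]\,dr.\tag{15}$$
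By convexity the bracket is at least $2g(\vartheta)$. So $\sigma\langle g\rangle_{U,t}\lesssim b\,\bar{\mathbb E}g$, which proves the first case of (13).

For the second case, apply this bound to the convex function $g^2$. By Cauchy–Schwarz,
$$\sigma\langle g\rangle_{U,t}\le\big(\varphi(\zeta)\cdot\sigma\langle g^2\rangle_{U,t}\big)^{1/2}\lesssim\big(|\zeta|\varphi(\zeta)\,\bar{\mathbb E}g^2\big)^{1/2},$$
and $|\zeta|\varphi(\zeta)\lesssim e^{-\zeta^2/4}$.

For (14), first suppose $|\zeta|>\beta$. The left side is at most $\sigma^q\varphi(\beta)$, and $\sigma\le2\kappa$.

Now suppose $|\zeta|\le\beta$, and regard $\Delta_t$ as a function of the parameter. For $\vartheta\in\mathcal T_{AB}$,
$$\Delta_t(\vartheta+rV)\ge r(A-A_t)^\top V,\qquad\Delta_t(\vartheta-rV)\ge-r(B-A_t)^\top V.$$
These two gaps sum to at least $rU^\top V=r\sigma$. With $g=\Delta_t^q$, the bracket in (15) is therefore at least $\frac12(r\sigma)^q\,\mathbb 1\{\vartheta\in\mathcal T_{AB}\}$. Integrating over $r$ proves (14). ∎

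### C.3 Comparing the Covariances

For a TS run, define
$$f_t\triangleq s_t+\max_{A\in\mathcal A_t}\big\{\|A-A_t\|_{\mathbf\Sigma_t}+\beta(A-A_t)^\top\theta\big\},\qquad Q\triangleq1+\sum_{t=1}^Tf_t^2.$$
The function $f_t$ is convex in $\theta$ and satisfies $\beta\Delta_t\le f_t\le3\kappa+\beta\Delta_t$.

**Lemma 6** (Covariance comparison). *For any policy in the second run,*
$$w\le\Big(1+\sum_{j<t}\|A'_j\|^2_{\mathbf\Sigma_j}\Big)u,\qquad\|A_j'\|_{\mathbf\Sigma_j}\le f_j+\beta\Delta'_j.$$

*Proof.* We have $\mathbf\Sigma_*^{-1}\preceq\mathbf\Sigma_t^{-1}$. For $j<t$ we also have $A_j'A_j'^\top\preceq\|A'_j\|^2_{\mathbf\Sigma_j}\mathbf\Sigma_t^{-1}$, since $\mathbf\Sigma_t\preceq\mathbf\Sigma_j$. The left sides add up to $\mathbf\Sigma_t'^{-1}$. Adding and inverting gives the first claim.

For the second, take $A=A'_j$ in the definition of $f_j$. Then use the triangle inequality and $(A_j'-A_j)^\top\theta\ge-\Delta_j'$. ∎

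**Lemma 7** (Control on a tie). *For TS, with or without free data, and every $U\neq0$,*
$$\big\langle\|U\|_{\mathbf\Sigma_1}\,Q\big\rangle_U\lesssim KdL^5.$$

*Proof.* We first bound the moments of $f_t$:
$$\begin{aligned}\mathbb E_tf_t^2&\le2\,\mathbb E_ts_t^2+2\sum_{A\in\mathcal A_t}\mathbb E_t\big(\|A-A_t\|_{\mathbf\Sigma_t}+\beta(A-A_t)^\top\theta\big)_+^2\\&\underset{(a)}{\lesssim}\mathbb E_ts_t^2+K\beta^2\,\mathbb E_t\Delta_t^2+Ke^{-\beta^2/2}\\&\underset{(b)}{\lesssim}KL^2\big(\mathbb E_ts_t^2+T^{-2}\big),\end{aligned}\tag{16}$$
where $(a)$ applies Lemma 8 given $A_t$ and uses $(A-A_t)^\top\theta\le\Delta_t$, and $(b)$ uses (4). Also by (4), $\mathbb Ef_t^4\lesssim KL^2$.

Put $\sigma_t=\|U\|_{\mathbf\Sigma_t}$, and define
$$\mathcal E_t=\{|U^\top\mu_t|\le\beta\sigma_t\}\in\mathcal F_t,\qquad\omega=\min\Big\{\frac{2\beta\sigma_1}{|U^\top\theta|},\ \sqrt{1+\kappa^2T}\Big\}.$$
By (2), $\sigma_1/\sigma_t\le\sqrt{1+\kappa^2T}$. Then
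$$\begin{aligned}\langle\sigma_1f_t^2\rangle_U&\underset{(a)}{\lesssim}\beta\,\mathbb E\Big[\frac{\sigma_1}{\sigma_t}\mathbb 1\{\mathcal E_t\}f_t^2\Big]+LT^{-3/2}\\&\underset{(b)}{\lesssim}KL^{5/2}\Big(\mathbb E\Big[\frac{\sigma_1}{\sigma_t}\mathbb 1\{\mathcal E_t\}s_t^2\Big]+T^{-3/2}\Big)\\&\underset{(c)}{\lesssim}KL^{5/2}\big(\mathbb E[\omega s_t^2]+T^{-3/2}\big),\end{aligned}$$
where $(a)$ uses (12) and (13) with $g=f_t^2$, and $(b)$ uses (16). For $(c)$, condition on $(\mathcal F_t,A_t)$. On $\mathcal E_t$, we have $|U^\top\theta|\le2\beta\sigma_t$ with conditional probability at least $1/2$, and in that case $\sigma_1/\sigma_t\le\omega$.

The weight $\omega$ does not depend on $t$. The pathwise bound (3) therefore gives $\sum_t\mathbb E[\omega s_t^2]\lesssim dL\,\mathbb E\omega$. Given $\mathcal F_1$, the variable $U^\top\theta/\sigma_1$ has density at most $1$, so
$$\mathbb E\omega\le2\beta+\int_{-1}^1\min\big\{2\beta/|r|,\ \sqrt{1+\kappa^2T}\big\}\,dr\lesssim\beta L.$$
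Finally, $\langle\sigma_1\rangle_U\le1$ by (12). Adding these bounds proves the lemma. ∎

### C.4 Proof of Theorem 2

By (12) and (14) with $q=2$, followed by (4) and (3),
$$\mathcal M[w^{3/2}]\lesssim K^2\sum_t\big(\beta^3\,\mathbb E\Delta_t^2+e^{-\beta^2/2}\big)\lesssim K^2dL^{7/2}.\tag{17}$$
Since $\sqrt w\le\|A-B\|_{\mathbf\Sigma_1}$, Lemma 7 gives
$$\mathcal M[Q\sqrt w]\lesssim K^3dL^5\,T.\tag{18}$$

Let the second run be TS. Then $\mathbf\Sigma_1'=\mathbf\Sigma_*\succeq\mathbf\Sigma_t$, so (18) also holds with $Q'$ in place of $Q$.

By Lemma 6 and $\beta\Delta_j'\le f_j'$, we have $w\le Zu$ with $Z=2(Q+Q')$. Consequently $w^3\le u\cdot Z\sqrt w\cdot w^{3/2}$, and
$$\mathrm R_{\mathcal D}^3\underset{(a)}{=}\mathcal M[w]^3\underset{(b)}{\le}\mathcal M[u]\;\mathcal M[Z\sqrt w]\;\mathcal M[w^{3/2}]\underset{(c)}{\lesssim}\mathrm R\cdot K^3dL^5T\cdot K^2dL^{7/2},$$
where $(a)$ is Lemma 4, $(b)$ is Hölder's inequality, and $(c)$ uses Lemma 4, (17) and (18). Taking cube roots completes the proof. ∎

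## D BAYES-OPTIMAL COMPARISON PROOF

### D.1 Upper Bound

Let the first run be TS without data, so that $\mathrm R=\mathcal M[w]$. Let the second run follow any policy, with regret $\mathrm R'$. By (12) and (14) with $q=1$,
$$\mathcal M[u]\lesssim K^2L(1+\mathrm R').\tag{19}$$

Write $a_j=\|A_j'\|_{\mathbf\Sigma_j}\le\kappa$. Lemma 6 gives $a_j^2\le a_jf_j+\kappa\beta\Delta_j'$, and hence $a_j^2\le f_j^2+2\kappa\beta\Delta_j'$. With $S_t=\sum_{j<t}\Delta_j'$, it follows that
$$w\le(Q+2\kappa\beta S_t)\,u.$$

Let $\mathcal E'=\{|(A-B)^\top\mu_t'|\le\beta\sqrt u\}$. Given $\mathcal F_t'$, the function $S_t$ is nonnegative and convex in $\theta$. By (12) and (13),
$$\mathcal M\big[\beta S_t\sqrt u\,\mathbb 1\{\mathcal E'\}\big]\lesssim K^2L\,T\,\mathrm R'.$$

Outside $\mathcal E'$ we use $w\le(1+\kappa^2T)u$. By (12), this part of $\mathcal M[w]$ is $\lesssim K^2T^2\varphi(\beta)\le1$.

On $\mathcal E'$, either $w\le2Qu$ or $w\le4\kappa\beta S_tu$. Therefore
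$$w\lesssim\big(u\cdot Q\sqrt w\cdot w^{3/2}\big)^{1/3}+\big(u\cdot(\beta S_t\sqrt u)^2\cdot(w^{3/2})^2\big)^{1/5}.$$
Apply Hölder's inequality to each term, and use (17)–(19):
$$\mathrm R\lesssim1+K^{7/3}d^{2/3}L^{19/6}\,T^{1/3}(1+\mathrm R')^{1/3}+K^2d^{2/5}L^2\,T^{2/5}(1+\mathrm R')^{3/5}.$$
Taking the infimum over policies proves the bound. ∎

### D.2 Lower Bound

Use the actions in (1) with $k=1$, $\lambda=(1-6\alpha)/5$ and $z=\sqrt{2\lambda\ln T}$. Keep $\theta_0\sim\mathcal N(-z,1)$, and take $\theta_1\sim\mathcal N(-y,1/T)$ with $y=6\sqrt{\ln T}$. Condition (8) holds for large $T$. By Lemma 3,
$$\mathrm R\in\tilde\Omega\big(T^{(1-\lambda)/2}\big)=\tilde\Omega\big(T^{(2+3\alpha)/5}\big).$$

To bound $\mathrm R_{\rm opt}$, let $J=\lceil T^{(1+\lambda)/3}\rceil$ and consider this policy:

1. Play $G_1$ repeatedly. Let $\hat\theta_j$ be $y$ plus the average of the first $j$ rewards.
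2. Stop when $|\hat\theta_j|>\beta/\sqrt j$ or $j=J$.
3. For the remaining steps, play $W$ if $\hat\theta_j>0$, and $0$ otherwise.

The error $\hat\theta_j-\theta_0$ is centered Gaussian with variance at most $2/j$. With probability $1-O(T^{-3})$,
$$|\hat\theta_j-\theta_0|\le\beta/\sqrt j\ \text{ for all }j\le J,\qquad G_1^\top\theta<0,\qquad\|\theta\|\le4\beta.$$
By Cauchy–Schwarz, the complementary event contributes $o(1)$ to the regret.

On this event, $G_1$ is played at most $\min\{J,1+4\beta^2/\theta_0^2\}$ times, at cost $O(\beta)$ each. The final choice is wrong only if $|\theta_0|\le\beta/\sqrt J$, and it then costs at most $T\varepsilon\beta/\sqrt J$.

For $|\theta_0|>1/z$, the number of plays is $\tilde O(1)$. On $[-1/z,1/z]$, the density of $\theta_0$ is at most $e\varphi(z)\lesssim T^{-\lambda}$. Moreover $\beta/\sqrt J\le1/z$ for large $T$. Integrating over $\theta_0$ gives
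$$\mathrm R_{\rm opt}\in\tilde O\Big(1+T^{-\lambda}\big(\sqrt J+T\varepsilon/J\big)\Big)=\tilde O\big(T^{(1-5\lambda)/6}\big)=\tilde O(T^\alpha).\qquad∎$$

## E AUXILIARY LEMMAS

We use the standard Gaussian tail bounds
$$\bar\Phi(r)\le e^{-r^2/2}\quad(r\ge0),\qquad-\frac{d}{dr}\ln\bar\Phi(r)=\frac{\varphi(r)}{\bar\Phi(r)}\le r_++1\quad(r\in\mathbb R).\tag{20}$$

**Lemma 8** (Shifted positive part). *If $x\sim\mathcal N(m,\sigma^2)$ and $\beta\ge1$, then*
$$\mathbb E(\sigma+\beta x)_+^2\lesssim\beta^2\,\mathbb Ex_+^2+\sigma^2e^{-\beta^2/2}.$$

*Proof.* The case $\sigma=0$ is immediate, so rescale to $\sigma=1$. We have
$$(1+\beta x)_+^2\le2\beta^2x_+^2+2\cdot\mathbb 1\{x\ge-1/\beta\}.$$
If $m<-\beta$, then $\mathbb P(x\ge-1/\beta)\le\bar\Phi(\beta-1/\beta)\le e^{1-\beta^2/2}$.

Otherwise, integrate the second bound in (20) over $[-m-1/\beta,\,-m+1/\beta]$, where it is at most $\beta+2$. Together with Markov's inequality, this gives
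$$\mathbb P(x\ge-1/\beta)\le e^6\,\mathbb P(x\ge1/\beta)\le e^6\beta^2\,\mathbb Ex_+^2.\qquad∎$$
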